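# Semidifferentiability of the Minimax of a Lagrangian: A One-Sequence Proof of the Delfour–Sturm Theorem

Claude

*Autonomous unpublished manuscript*

The optimal value of an equality constrained problem is the minimax of its Lagrangian. Delfour and Sturm used the *averaged adjoint state* to compute the right-hand derivative of this minimax with respect to a parameter, when neither the minimizers nor the adjoint states need be unique. They assume existence and differentiability conditions (H0)–(H2) and two sequential sign conditions (H3)–(H4) on a remainder term.

We give a shorter proof of their theorem, with the same hypotheses and conclusion. It uses one sequence and one chain of inequalities, which yields together the existence of the derivative, its minimax expression, and an optimal pair. We also show that, under (H0)–(H2), conditions (H3)–(H4) are necessary for the conclusion.

*Keywords:* Minimax, Lagrangian, averaged adjoint, one-sided derivative, sensitivity analysis.

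*2020 Mathematics Subject Classification:* 49K35, 49K40, 49Q12.

## 1. Introduction

Since the work of J. M. Danskin [2] in 1966, it has been understood that an optimal value may only have one-sided derivatives when the optimizer is not unique. In 1985, R. Correa and A. Seeger [1] obtained such derivatives for a minimax with saddle points. For Lagrangians, K. Sturm [7] dispensed with saddle points in 2015 by means of the *averaged adjoint state*. M. C. Delfour and K. Sturm [5, Thm. 4.1] carried this method over to non-unique states and adjoint states in 2017. Their theorem is the subject of this paper.

The proof in [5] starts from a lemma that relates the minimax to the solution set of the state equation. It then estimates the lower and upper Dini derivatives along two different sequences and combines the estimates. A last step returns to both estimates to produce an optimal adjoint state.

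In 2020, Sturm [9, Thm. 2.10] proved a companion theorem under different hypotheses, again by separate lower and upper estimates. The minimax formula is stated there only for unique adjoint states. A short argument is given in [8, Thm. 2.6], but it assumes that the remainder converges for a fixed state and adjoint state, and it gives no minimax formula. Further variants appear in [3, 4, 6]; see the account in [9, Sect. 1]. Our comparison of proofs is with [5, 8, 9].

Here the two-sided scheme is replaced by a single passage to the limit. Take *any* sequence along which the differential quotient of the minimax has a limit $\lambda$, finite or not. The remainder then has a limit too, and the subsequences and selections allowed by the hypotheses cannot change it. The hypotheses thus become inequalities between $\lambda$ and the parameter derivative of the Lagrangian, and these inequalities determine $\lambda$. The state equation and its solution set are never introduced.

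The averaged adjoint identity that we use is due to Sturm [7], and the resulting decomposition of the differential quotient is in [5]. Both are rederived below. That the limit of the remainder is independent of the selections was noted, in the convergent case, in [8, Thm. 2.6]. The proof in [5] is already elementary, and what we simplify is the route from this decomposition to the theorem.

## 2. Abstract framework

### 2.1. Definitions and standing hypothesis

Let $X$ and $Y$ be real vector spaces and let $\tau>0$. A *Lagrangian* is a map $G\colon[0,\tau]\times X\times Y\to\mathbb R$ that is affine in its last variable. Its *minimax* and its set of *minimizers* at $t$ are

$$
g(t)\overset{\rm def}{=}\inf_{x\in X}\sup_{y\in Y}G(t,x,y),\qquad
X(t)\overset{\rm def}{=}\Big\{x\in X:\ \sup_{y\in Y}G(t,x,y)=g(t)\Big\}.
$$

We keep the notation of [5]. The following derivatives are said to exist when the limits exist in $\mathbb R$:

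$$
dg(0)\overset{\rm def}{=}\lim_{t\searrow0}\frac{g(t)-g(0)}{t},\qquad
d_tG(0,x,y)\overset{\rm def}{=}\lim_{t\searrow0}\frac{G(t,x,y)-G(0,x,y)}{t},
$$

$$
d_xG(t,x,y;\varphi)\overset{\rm def}{=}\lim_{\theta\searrow0}\frac{G(t,x+\theta\varphi,y)-G(t,x,y)}{\theta}.
$$

The derivative in $y$ is the linear map $w\mapsto d_yG(t,x,0;w)=G(t,x,w)-G(t,x,0)$. A *null sequence* is a sequence in $(0,\tau]$ that tends to $0$.

**Hypothesis (H0).** Whenever $t\in[0,\tau]$, $x^0\in X(0)$, $x^t\in X(t)$, and $y\in Y$:

(i) $s\mapsto G(t,x^0+s(x^t-x^0),y)$ is absolutely continuous on $[0,1]$;

(ii) for each $\varphi\in X$, $s\mapsto d_xG(t,x^0+s(x^t-x^0),y;\varphi)$ is defined almost everywhere and integrable on $(0,1)$.

Under (H0), the fundamental theorem of calculus gives

$$
G(t,x^t,y)-G(t,x^0,y)=\int_0^1 d_xG(t,x^0+s(x^t-x^0),y;x^t-x^0)\,ds. \tag{1}
$$

**Definition 2.1** ([7, 5])**.** For $x^0\in X(0)$ and $x^t\in X(t)$, the set $Y(t,x^0,x^t)$ of *averaged adjoint states* consists of the $y^t\in Y$ such that

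$$
\forall\varphi\in X,\qquad \int_0^1 d_xG(t,x^0+s(x^t-x^0),y^t;\varphi)\,ds=0. \tag{2}
$$

The set of *adjoint states* of $x^0$ is

$$
Y(0,x^0)\overset{\rm def}{=}Y(0,x^0,x^0)=\{y\in Y:\ \forall\varphi\in X,\ d_xG(0,x^0,y;\varphi)=0\}.
$$

### 2.2. Overview of the results

(i) Theorem 3.1 is [5, Thm. 4.1]. Its proof relies only on Section 2.1.

(ii) Theorem 3.3 is its converse under (H0)–(H2).

(iii) Section 4 shows that it is not enough to impose (H4) at a single minimizer depending on the sequence.

## 3. Multivalued case

### 3.1. Main theorem

**Theorem 3.1** (Delfour and Sturm)**.** *Let $G$ be a Lagrangian that satisfies* (H0) *and the following conditions.*

(H1) *For every $t\in[0,\tau]$, $g(t)$ is finite and $X(t)\ne\varnothing$. Moreover, $Y(t,x^0,x^t)\neq\varnothing$ whenever $x^0\in X(0)$ and $x^t\in X(t)$.*

(H2) *The derivative $d_tG(0,x,y)$ exists whenever $x\in X(0)$ and $y\in Y(0,x)$.*

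(H3) *For every null sequence $\{t_n\}$ there is an $x^0\in X(0)$ with the following property. For every $y^0\in Y(0,x^0)$, one can find a subsequence $\{t_{n_k}\}$ and points $x_k\in X(t_{n_k})$, $y_k\in Y(t_{n_k},x^0,x_k)$ with*

$$
\liminf_{k\to\infty}\,d_yG\Big(t_{n_k},x^0,0;\frac{y_k-y^0}{t_{n_k}}\Big)\ge0. \tag{3}
$$

(H4) *For every null sequence $\{t_n\}$ and every $x^0\in X(0)$, one can find $y^0\in Y(0,x^0)$, a subsequence $\{t_{n_k}\}$, and points $x_k\in X(t_{n_k})$, $y_k\in Y(t_{n_k},x^0,x_k)$ with*

$$
\limsup_{k\to\infty}\,d_yG\Big(t_{n_k},x^0,0;\frac{y_k-y^0}{t_{n_k}}\Big)\le0. \tag{4}
$$

*Then $dg(0)$ exists and, for some $\hat x^0\in X(0)$ and $\hat y^0\in Y(0,\hat x^0)$,*

$$
dg(0)=d_tG(0,\hat x^0,\hat y^0)=\sup_{y\in Y(0,\hat x^0)}d_tG(0,\hat x^0,y)=\inf_{x\in X(0)}\,\sup_{y\in Y(0,x)}d_tG(0,x,y). \tag{5}
$$

**Proof.** For $t\in[0,\tau]$ and $x^t\in X(t)$, the affine function $G(t,x^t,\cdot)$ has the finite supremum $g(t)$ on the vector space $Y$, so it is identically equal to $g(t)$. Let $x^0\in X(0)$, $y^0\in Y(0,x^0)$, and $y^t\in Y(t,x^0,x^t)$. Then $G(0,x^0,y^0)=g(0)$. By (1), and (2) with $\varphi=x^t-x^0$, we also have $G(t,x^0,y^t)=G(t,x^t,y^t)=g(t)$. Hence, for $t>0$,

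$$
\begin{aligned}
d_yG\Big(t,x^0,0;\frac{y^t-y^0}{t}\Big)&=\frac{G(t,x^0,y^t)-G(t,x^0,y^0)}{t}\\
&=\frac{g(t)-g(0)}{t}-\frac{G(t,x^0,y^0)-G(0,x^0,y^0)}{t}.
\end{aligned} \tag{6}
$$

Let $\{t_n\}$ be any null sequence along which $(g(t)-g(0))/t$ has a limit $\lambda\in[-\infty,+\infty]$. By (6) and (H2), the left-hand sides of (3) and (4) both equal $\lambda-d_tG(0,x^0,y^0)$, whatever the subsequence and the points $x_k,y_k$. So (H3) provides a point $\hat x^0\in X(0)$, and (H4) provides for each $x\in X(0)$ a point $y_x\in Y(0,x)$, such that

$$
\sup_{y\in Y(0,\hat x^0)}d_tG(0,\hat x^0,y)\ \le\ \lambda\ \le\ d_tG(0,x,y_x)\ \le\ \sup_{y\in Y(0,x)}d_tG(0,x,y). \tag{7}
$$

This chain shows that $\hat x^0$ minimizes its last member over $X(0)$. For $x=\hat x^0$ its two ends coincide, so all its members are equal. Thus $\lambda$ is finite, and (5) holds with $\hat y^0=y_{\hat x^0}$ and with $\lambda$ in place of $dg(0)$.

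The last member of (5) does not depend on $\{t_n\}$. Therefore $(g(t)-g(0))/t$ has exactly one cluster value in the compact space $[-\infty,+\infty]$ as $t\searrow0$, and it converges to that value. □

**Remark 3.2.** An *extra term*, of the kind introduced by Delfour and Sturm in [5, Thm. 3.1] and [6], requires no further argument. Replace the right-hand side $0$ of (3) and (4) by $R(x^0,y^0)$, where $R$ is a given real-valued function. Then (7), and hence (5), holds with $d_tG(0,x,y)+R(x,y)$ in place of $d_tG(0,x,y)$.

### 3.2. Necessity of Hypotheses (H3) and (H4)

Nothing was lost in passing from (H3)–(H4) to (7), and the argument can be reversed.

**Theorem 3.3.** *Let $G$ be a Lagrangian that satisfies* (H0)–(H2). *Then* (H3) *and* (H4) *both hold if and only if $dg(0)$ exists and* (5) *holds for some $\hat x^0\in X(0)$ and $\hat y^0\in Y(0,\hat x^0)$. In that case, $dg(0)=d_tG(0,\hat x^0,y)$ for every $y\in Y(0,\hat x^0)$.*

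**Proof.** We first use the affine dependence of $d_tG$ on $y$ (cf. [9, Rem. 2.9]). Let $x\in X(0)$, $p,q\in Y(0,x)$, $\theta\in\mathbb R$, and $y=(1-\theta)p+\theta q$. Differentiating

$$
G(\cdot,\cdot,y)=(1-\theta)\,G(\cdot,\cdot,p)+\theta\,G(\cdot,\cdot,q)
$$

in the state variable shows that $y\in Y(0,x)$. Differentiating it in $t$ gives

$$
d_tG(0,x,y)=(1-\theta)\,d_tG(0,x,p)+\theta\,d_tG(0,x,q).
$$

The set $Y(0,x)$ is non-empty by (H1). On this set, $d_tG(0,x,\cdot)$ is therefore either constant or onto $\mathbb R$.

Assume (5). At $\hat x^0$ the supremum is finite, so the function is constant, which proves the last assertion. At any $x\in X(0)$ the supremum is at least $dg(0)$, so in either case some $y_x\in Y(0,x)$ satisfies $d_tG(0,x,y_x)\ge dg(0)$.

Given a null sequence $\{t_n\}$ and $x^0\in X(0)$, use (H1) to choose $x^{t_n}\in X(t_n)$ and $y^{t_n}\in Y(t_n,x^0,x^{t_n})$. For each $y^0\in Y(0,x^0)$, the left-hand side of (6) tends to $dg(0)-d_tG(0,x^0,y^0)$ along $\{t_n\}$. This limit is zero when $x^0=\hat x^0$, which gives (H3). It is non-positive when $y^0=y_{x^0}$, which gives (H4).

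The opposite implication is Theorem 3.1. □

## 4. A one-dimensional example

The proof of Theorem 3.1 uses (H4) at points other than $\hat x^0$ to identify $\lambda$ with a number independent of the sequence. The following example shows that this use cannot simply be dropped.

**Example 4.1.** Let $X=Y=\mathbb R$, $G(0,x,y)=0$, and

$$
G(t,x,y)=tx+t^2y\,\big(x-\sin(1/t)\big),\qquad 0<t\le\tau.
$$

At $t=0$ we have $g(0)=0$, $X(0)=\mathbb R$, and $d_tG(0,x,y)=x$, and every $y\in\mathbb R$ solves (2). For $t>0$,

$$
X(t)=\{\sin(1/t)\},\qquad g(t)=t\sin(1/t),\qquad Y(t,x^0,x^t)=\{-1/t\}.
$$

Thus (H0)–(H2) hold, and

$$
d_yG\Big(t,x^0,0;\frac{y^t-y^0}{t}\Big)=(1+ty^0)\big(\sin(1/t)-x^0\big). \tag{8}
$$

Given a null sequence, extract a subsequence along which $\sin(1/t)$ converges, and call the limit $\hat x^0$. For $x^0=\hat x^0$ and every $y^0$, expression (8) tends to $0$ along this subsequence. So (H3) holds, and (4) holds at the same point $\hat x^0$. Nevertheless, $(g(t)-g(0))/t=\sin(1/t)$ has no limit.

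**Remark 4.2.** The variant [5, Thm. 4.2] assumes (H0)–(H3) and requires (4) only at the point $\hat x^0$ supplied by (H3). By Example 4.1, that statement fails if $\hat x^0$ may depend on the sequence. It is correct when one point $\hat x^0$ serves for all null sequences. Indeed, (7) with $x=\hat x^0$ then shows that every cluster value $\lambda$ equals $\max_{y\in Y(0,\hat x^0)}d_tG(0,\hat x^0,y)$, so $dg(0)$ exists and equals this maximum.
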